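# How Many Treatment Rules Can the Origin of the Outcome Scale Produce?

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding a constant to a clinical outcome leaves the optimal individualized treatment rule unchanged, but it can change the rule that minimizes the outcome weighted classification error. We ask how many different rules one randomized trial can be made to yield in this way. Suppose that the candidate rules divide the trial patients in $N$ ways. For smoothly distributed outcomes, we show that the estimated rule changes $O(\log N)$ times in expectation per unit of shift, whatever the response surfaces. For arbitrary nonnegative outcomes and equal allocation, the randomization alone limits the expected number of rules to $O(\log^2 N)$ per doubling of the shift. Both orders are attained. The proofs also give an isolation lemma that is free of the sample size, and an exact oracle property for estimated baselines. Finally, they give a sharp $O(\log^{k-1}N)$ bound on the expected number of vertices of a random $k$-dimensional projection of any 0/1 polytope with $N$ vertices.

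**Keywords:** Individualized Treatment Rule; Outcome Weighted Learning; Solution Path; Isolation Lemma; Optimal Transport; Random Projection

## 1. INTRODUCTION

Many clinical outcomes have no natural zero. A depression score, for example, becomes a reward once it is subtracted from some constant, and any large constant will do. Zhao, Zeng, Rush & Kosorok (2012) showed that an optimal individualized treatment rule (ITR) minimizes a classification error in which patients are weighted by their rewards. Because the optimal rule does not depend on the constant, they took the rewards to be nonnegative, and they built outcome weighted learning (OWL) on the empirical version of this error. The empirical minimizer, however, does depend on the constant. Each trial therefore produces a path of estimated rules, indexed by an arbitrary choice.

This lack of invariance is well known. Proposed remedies include centering the outcome (Kitagawa & Tetenov 2018), subtracting a fitted baseline (Zhou et al. 2017; Liu et al. 2018; Athey & Wager 2021), and normalizing the weights (Swaminathan & Joachims 2015). Joachims, Swaminathan & de Rijke (2018) search over the constant on a grid. The theory for these methods concerns the value of the resulting rule. To our knowledge, it has not been asked how many rules lie on the path, or how accurately a baseline must be estimated before it stops affecting the recommendation for any patient in the trial.

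Related questions have been studied in discrete optimization. For $n$ random weights, the isolation lemma (Mulmuley, Vazirani & Vazirani 1987; Beier & Vöcking 2006) separates the best solution from the runner-up by order $1/n$. Friedlander (2026) studies the associated stability radii. Black & Criado (2024) prove that a random planar projection of a 0/1 polytope in $\mathbb R^n$ has $O(n)$ vertices in expectation. In our problem $n$ is the sample size, so bounds of this kind allow polynomially many rules even for a cutoff on one biomarker. For cutoffs, the identity of Baxter (1961) for convex hulls of random walks gives a logarithmic count, but it requires nested rules and exchangeable patients. In statistics, Caponnetto & Rakhlin (2006) show that near-minimizers of an empirical risk are close in $L_2$, which does not make them equal. Belloni, Fang & Shen (2024) separate two Gaussian maxima, with a bound that deteriorates as correlations approach one, as they do for neighboring rules.

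In this paper, we show that for every class of rules the count is governed by the logarithm of the size of the class. For linear rules in $d$ variables, this logarithm is $O(d\log n)$. The main idea is to attach a short vector to each rule. After translation by these vectors, the regions of the sample space in which different rules are nearly optimal become disjoint.

Section 2 defines the path of rules. Section 3 gives the upper bounds and their consequences, and Section 4 gives examples attaining the bounds. Section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2. METHODOLOGY

### 2.1 The Shifted Criterion

Consider a two-arm trial with prognostic variables $X_i$, treatments $A_i\in\{-1,1\}$ and rewards $R_i$, $i=1,\dots,n$. We condition on the $X_i$ throughout. The pairs $(A_i,R_i)$ are independent, and $P(A_i=1)=\pi\in(0,1)$. Let $\pi_0=\min(\pi,1-\pi)$.

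For a constant or function $c$, the OWL criterion with rewards $R+c$ is

$$\frac1n\sum_{i=1}^n\frac{R_i+c(X_i)}{A_i\pi+(1-A_i)/2}\,I\{A_i\ne\mathcal D(X_i)\}.\tag{2.1}$$

We study its exact minimizer over a class of rules $\mathcal D$, without passing to a surrogate loss.

We identify a rule with its recommendations $z\in\{0,1\}^n$, where $z_i=I\{\mathcal D(X_i)=1\}$. Thus $\|z-y\|^2$ is the number of patients on whom $z$ and $y$ disagree. Let $\mathcal F$ be the set of these vectors, and put

$$N=|\mathcal F|\ge2,\qquad L=\log N.$$

If $\mathcal F$ has VC dimension $\nu$, Sauer's lemma gives $L\le\nu\log(en/\nu)$. With $H_i=I(A_i=1)-\pi$, minimizing (2.1) is equivalent to maximizing

$$Q_c(z)=\sum_{i=1}^nH_i\{R_i+c(X_i)\}z_i,\qquad z\in\mathcal F.\tag{2.2}$$

Let $\hat z(c)$ be the maximizer, with ties broken by a fixed ordering of $\mathcal F$.

### 2.2 The Path of Rules

For a set $\mathcal C$ of shifts, define

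$$K(\mathcal C)=\big|\{\hat z(c):c\in\mathcal C\}\big|.$$

For constant shifts, each $Q_c(z)$ is a line in $c$, and $\hat z(c)$ follows the upper envelope of these lines. The envelope over an interval can be computed with $O(K)$ calls to a solver for (2.2) (Eisner & Severance 1976).

When $\pi=1/2$, the selected rules have distinct slopes in $\frac12\mathbb Z$. Counting slopes gives $K\le n+1$, and Hoeffding's inequality improves this to $EK=O(\sqrt{nL})$. Our aim is to remove $n$ from this bound.

## 3. THEORETICAL RESULTS

### 3.1 Assumptions

We use two alternative assumptions.

**(A1)** Given $A_i$, the reward $R_i$ has a positive density $f_i$. There is $s>0$ such that, for all $i$, $h\in\mathbb R$ and $q>1$,

$$\int f_i(r-h)^qf_i(r)^{1-q}\,dr\le\exp\{q(q-1)h^2/(2s^2)\}.\tag{3.1}$$

**(A2)** $\pi=1/2$ and $R_i=R_i(A_i)$, where the potential outcomes $R_i(1)$ and $R_i(-1)$ are arbitrary fixed nonnegative numbers.

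Condition (3.1) holds for a normal variable with standard deviation at least $s$. By Jensen's inequality, it continues to hold after any independent variable is added. By fact (F2) in the Appendix, it also holds whenever $\log f_i$ is $1/s$-Lipschitz, which covers Laplace, logistic and Student errors. Neither assumption restricts the response surfaces, and no margin condition is imposed.

### 3.2 Number of Rules for Smooth Outcomes

Our first result allows a family of baselines. Fix functions $c_0,\phi_1,\dots,\phi_p$ with $|\phi_j|\le1$, and let

$$\mathcal C_r=\Big\{c_0+\sum_{j=1}^p\beta_j\phi_j:\ \beta\in[0,r]^p\Big\}.$$

An interval of constant shifts is the case $p=1$, $\phi_1\equiv1$ with $c_0$ constant.

**Theorem 3.1**—*Assume (A1). If $p=1$, then*

$$EK(\mathcal C_r)\le1+\frac{7rL}{\pi_0s}.$$

*For every $p$,*

$$EK(\mathcal C_r)\le e^p\Big(1+\frac{9rL}{\pi_0s}\Big)^p.$$

For instance, all four simulation scenarios of Zhao et al. (2012) have $\pi=1/2$ and $s=1$. In each of them, the exact minimizer over any class changes at most $14\log N$ times per unit of shift, in expectation.

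To prove the theorem, we construct vectors $v_z$, of length $O_p(\sqrt L)$, such that

$$\langle v_z-v_y,z-y\rangle\ge|\langle H,z-y\rangle|\quad\text{for all }z,y\in\mathcal F.$$

The right-hand side is the rate at which a constant shift changes the comparison of $z$ with $y$. Consider, for each $z$, the set of weighted rewards for which $z$ is optimal somewhere in an interval of length $\eta$. Translating these sets by $\eta v_z$ makes them disjoint. Their probabilities before translation then sum to at most $e^{O_p(\eta L)}$.

### 3.3 Isolation and an Exact Oracle Property

The same argument separates the estimated rule from all of its rivals at once.

**Theorem 3.2**—*Assume (A1), and fix $c$ and $t>0$. The expected number of $z\in\mathcal F$ satisfying*

$$Q_c(y)-Q_c(z)\le t\|y-z\|\quad\text{for all }y\in\mathcal F\tag{3.2}$$

*is at most $N^{18t/(\pi_0s)}$. Moreover, with $\hat z=\hat z(c)$,*

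$$P\left\{\min_{z\ne\hat z}\frac{Q_c(\hat z)-Q_c(z)}{\|\hat z-z\|}\le t\right\}\le N^{18t/(\pi_0s)}-1.$$

Thus the winner beats every rule that differs from it on $k$ patients by order $\sqrt k/\log N$. Since $\log N\le n\log 2$, this recovers the order $1/n$ of the classical isolation lemma for weights satisfying (3.1). For a fixed VC class it replaces $1/n$ by $1/\log n$.

**Corollary 3.3**—*Assume (A1) with $\pi$ and $s$ fixed. The class and the nonrandom shift $c$ may depend on $n$. Then $P\{\hat z(\hat c)=\hat z(c)\}\to1$ in each of the following cases.*

*(a) The shift $c$ is constant, and $\hat c$ is any statistic with $\hat c-c=o_p(1/L)$.*

*(b) The patients are split in advance into a fixed number of folds, $\hat c(X_i)$ uses no treatments or rewards from the fold containing $i$, and $\max_i|\hat c(X_i)-c(X_i)|=o_p(L^{-3/2})$.*

Augmented inverse probability weighting is the case in which $-\hat c$ estimates

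$$(1-\pi)E(R|X,A=1)+\pi E(R|X,A=-1).$$

For a fixed VC class, a uniform error of $o_p(\log^{-3/2}n)$ therefore suffices for the estimated and oracle baselines to give every trial patient the same recommendation, with probability tending to one.

Part (a) applies to the normalized value estimate that Zhao et al. (2012) use for evaluation. Suppose that its denominators are positive, and let $\hat{\mathcal V}$ be its maximum over the class. Its maximizers are exactly those of $Q_{-\hat{\mathcal V}}$, by the standard reduction for fractional programs (Dinkelbach 1967; see also Joachims et al. 2018). Hence, if $\hat{\mathcal V}$ is within $o_p(1/L)$ of the best value $\mathcal V^*$ in the class, the normalized rule equals $\hat z(-\mathcal V^*)$ with probability tending to one.

### 3.4 Number of Rules Under Randomization Alone

Binary and ordinal outcomes do not satisfy (A1). In the next theorem, the only randomness is the treatment assignment.

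**Theorem 3.4**—*Assume (A2). There is an absolute constant $C$ such that, for every $c>0$,*

$$EK([c,2c])\le CL^2.$$

*If the potential outcomes lie in $\{0,1,\dots,B\}$ with $B\ge1$, then $EK([0,\infty))\le CL^2\log(2nB)$.*

For linear rules and a fixed rating scale, all nonnegative shifts together thus produce $O(d^2\log^3n)$ rules in expectation.

In the proof, translation is replaced by random reversal of a few treatment assignments. If many rules were selected within a short interval, a fixed proportion of them would cease to be selected after the reversals. A change of measure shows that this is impossible.

### 3.5 Random Projections of 0/1 Polytopes

Replacing the treatment assignments by normal variables gives a geometric result.

**Corollary 3.5**—*Let $\mathcal F\subset\{0,1\}^n$ have $N\ge2$ elements, and let $2\le k\le n$. The orthogonal projection of its convex hull onto a uniformly random $k$-dimensional subspace has, in expectation, at most*

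$$2k\,e^{k-1}(1+18\log N)^{k-1}$$

*vertices.*

For $k=2$, this improves the $O(n)$ bound of Black & Criado (2024) to $O(\log N)$. The exponent is optimal for every $k$, since a generic projection of the full cube has $2\sum_{j<k}\binom{n-1}{j}$ vertices (Cover 1965).

## 4. EXAMPLES

We first show that the order $L$ in Theorem 3.1 is attained in every VC dimension. Take $\nu$ strata, each containing $m$ patients with distinct marker values. A rule treats the patients below a stratum-specific cutoff, so that $L=\nu\log(m+1)$. Let $S_k$ be a sum of $k$ independent fair signs, and let $G$ be an independent standard normal variable. The following formula adapts the argument of Baxter (1961).

**Proposition 4.1**—*In this example, let $\pi=1/2$, and let the rewards be standard normal and independent of treatment. For every interval $\mathcal I$,*

$$EK(\mathcal I)=1+\nu\sum_{k=1}^m\frac1k\,P\big(S_k\ne0,\ \sqrt k\,G/S_k\in\mathcal I\big).$$

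*In particular, $EK(\mathcal I)\ge1+|\mathcal I|L/C$ for $\mathcal I\subset[-1,1]$, where $C$ is absolute.*

One might suspect that the extra logarithm in Theorem 3.4 is an artifact of the proof. The next result shows that it is necessary.

**Proposition 4.2**—*There is an absolute constant $C$ such that, for arbitrarily large $N$, some trial satisfying (A2) and some class of $N$ rules have $EK([1,2])\ge L^2/C$.*

The construction has two levels. Large blocks of patients create order $L$ changes of rule, at locations that are predictable to within order $1/L$. Small blocks then insert order $L$ further changes between consecutive locations.

## 5. DISCUSSION

The origin of the outcome scale affects the exact OWL solution through a short list of rules. That list can be computed in full and reported as a sensitivity analysis, or its members can be compared on validation data.

The results have three limitations. They count rules and do not bound the distance between them, so a single change may affect many patients. They identify rules that agree on the trial patients. Finally, they concern the 0–1 criterion (2.1), and we make no claim about its hinge loss relaxation.

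Several extensions would be useful. Theorem 3.4 uses equal allocation to place the slopes on a lattice, and general allocation probabilities remain to be treated. Blocked and adaptive randomization would require a substitute for independence. It would also be of interest to know whether linear rules can attain the order $L^2$.

## APPENDIX A. PROOFS

Call a random vector $a\in\mathbb R^n$ *regular* if it is standard normal, or if its coordinates are independent, have mean zero, and each lie in an interval of length one. We use two published facts.

**(F1)** (Talagrand 1995, Theorem 4.1.1; Maurey 1991 for the normal case.) If $a$ is regular and $\Gamma$ is nonempty, closed and convex, then $P(a\in\Gamma)\,E\exp\{\operatorname{dist}(a,\Gamma)^2/4\}\le1$.

**(F2)** (Bun & Steinke 2016.) If $P$ and $P'$ are equivalent probability measures with $|\log(dP/dP')|\le\varepsilon$, then $\int(dP/dP')^q\,dP'\le\exp\{q(q-1)\varepsilon^2/2\}$ for all $q>1$.

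Write $\Delta(z,y)=\{i:z_i\ne y_i\}$.

### Three Lemmas

**Lemma A.1**—*Let $a$ be regular. There are continuous maps $v_z:\mathbb R^n\to\mathbb R^n$, $z\in\mathcal F$, such that for all $w$, $z$ and $y$,*

$$\langle v_z(w)-v_y(w),z-y\rangle\ge|\langle w,z-y\rangle|.\tag{A.1}$$

*Moreover, $V=\max_z\|v_z(a)\|$ satisfies*

$$EV\le(2+\sqrt8)\sqrt L,\qquad P(V>6\sqrt L)\le N^{-2},\qquad (EV^p)^{1/p}\le6\sqrt L\ \ (1\le p\le4L).$$

*Proof.* We first give the rules handicaps under which each is optimal with probability at least $1/N$. This is the semi-discrete transport construction of Aurenhammer, Hoffmann & Aronov (1998). For $\theta\in\mathbb R^{\mathcal F}$, let

$$\Lambda(\theta)=E\max_z\{\langle a,z\rangle+\theta_z\}-N^{-1}\sum_z\theta_z.$$

This function is continuous and is unchanged when a constant is added to all $\theta_z$. Since $Ea=0$, it is at least $\max_z\theta_z-N^{-1}\sum_z\theta_z$. It therefore has a minimizer $\theta$. Define the closed convex sets

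$$\Gamma_z=\{w:\langle w,z\rangle+\theta_z\ge\langle w,y\rangle+\theta_y\text{ for all }y\}.$$

The right derivative of $\Lambda$ in $\theta_z$ is $P(a\in\Gamma_z)-1/N$, so $P(a\in\Gamma_z)\ge1/N$.

By (F1), $E\exp\{\operatorname{dist}(a,\Gamma_z)^2/4\}\le N$. Put $M=\max_z\operatorname{dist}(a,\Gamma_z)$. Summation over $z$ and Jensen's inequality give, respectively,

$$Ee^{M^2/4}\le N^2,\qquad\operatorname{dist}(0,\Gamma_z)\le E\operatorname{dist}(a,\Gamma_z)\le2\sqrt L.\tag{A.2}$$

Let $w^z$ be the projection of $w$ onto $\Gamma_z$, and let $u_z(w)$ have coordinates $(2z_i-1)|w_i^z-w_i|$. Because $z$ and $y$ are binary,

$$\langle u_z(w),z-y\rangle=\sum_{i\in\Delta(z,y)}|w^z_i-w_i|\ge|\langle w^z-w,z-y\rangle|\ge\big(\theta_y-\theta_z-\langle w,z-y\rangle\big)^+.$$

Adding the same inequality with $z$ and $y$ exchanged gives

$$\langle u_z(w)-u_y(w),z-y\rangle\ge|\langle w,z-y\rangle+\theta_z-\theta_y|.$$

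Set $v_z(w)=u_z(w)+u_z(0)$. The triangle inequality yields (A.1), and $V\le M+2\sqrt L$.

By (A.2), $EM\le\sqrt{8L}$ and $P(M>4\sqrt L)\le N^{-2}$. For $2\le p\le4L$, the function $x^pe^{-x^2/4}$ decreases on $x\ge\sqrt{8L}$. Hence

$$M^p\le(8L)^{p/2}(1+N^{-2}e^{M^2/4}),$$

and $(EM^p)^{1/p}\le2^{1/p}\sqrt{8L}\le4\sqrt L$. Since $4L>2$, the case $p<2$ follows from $p=2$. ∎

**Lemma A.2**—*Let $P$ and $P_z$, $z\in\mathcal F$, be probability measures with $P\ll P_z$. Suppose that for some $\gamma>0$, $\int(dP/dP_z)^q\,dP_z\le e^{q(q-1)\gamma}$ for all $z$ and $q>1$. Then, for any events $B_z$,*

$$\sum_zP(B_z)\le e^{2\sqrt{\gamma L}}\max\Big\{1,\sum_zP_z(B_z)\Big\}.$$

*Proof.* Hölder's inequality gives $P(B_z)\le e^{(q-1)\gamma}P_z(B_z)^{1-1/q}$. By concavity, the sum over $z$ is at most

$$e^{(q-1)\gamma+L/q}\Big\{\sum_zP_z(B_z)\Big\}^{1-1/q}.$$

Take $q=1+\sqrt{L/\gamma}$. ∎

**Lemma A.3**—*Let $W$ have independent coordinates whose densities satisfy (3.1) with $s'$ in place of $s$. Let $\rho$ be a nonnegative symmetric function on $\mathcal F^2$. Suppose that there are fixed vectors $v_z$ with $\|v_z\|\le V$ and $\langle v_z-v_y,z-y\rangle\ge2\rho(z,y)$ for $z\ne y$. Then*

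$$E\big|\{z:\langle W,z-y\rangle\ge-\rho(z,y)\text{ for all }y\}\big|\le\exp(V\sqrt{2L}/s').$$

*Proof.* By replacing $v_z$ with $v_z+\varepsilon z$ and letting $\varepsilon\downarrow0$, we may assume that $\langle v_z-v_y,z-y\rangle>2\rho(z,y)$ for $z\neq y$. Let

$$B_z=\{w:\langle w,z-y\rangle\ge-\rho(z,y)\text{ for all }y\}.$$

We claim that the sets $B_z+v_z$ are disjoint. Suppose that $w+v_z=w'+v_y$, with $w\in B_z$, $w'\in B_y$ and $z\ne y$. Then

$$-2\rho(z,y)\le\langle w-w',z-y\rangle=-\langle v_z-v_y,z-y\rangle<-2\rho(z,y),$$

a contradiction. If $P_z$ is the law of $W-v_z$, it follows that $\sum_zP_z(B_z)\le1$. By (3.1) and independence, Lemma A.2 applies with $\gamma=V^2/(2s'^2)$. ∎

### Proof of Theorem 3.1

Each vector $a^j=(H_i\phi_j(X_i))_{i\le n}$ is regular. Let $v^j_z$ and $V_j$ be given by Lemma A.1, and put

$$U=\frac{\sqrt{2L}}{\pi_0s}\sum_{j=1}^pV_j.$$

Condition on $A=(A_1,\dots,A_n)$, which fixes the $a^j$ and $U$. Consider a closed subcube of $[0,r]^p$ of side $\eta$, and let $c$ be the shift at its center. Since $|H_i|\ge\pi_0$, the variables $W_i=H_i\{R_i+c(X_i)\}$ satisfy (3.1) with $s'=\pi_0s$. If $z$ is selected anywhere in the subcube, then for all $y$,

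$$\langle W,z-y\rangle\ge-\frac\eta2\sum_j|\langle a^j,z-y\rangle|.$$

Lemma A.3, with $v_z=\eta\sum_jv_z^j(a^j)$, gives

$$E\{K(\text{subcube})\mid A\}\le e^{\eta U}.\tag{A.3}$$

For $p=1$, divide $[0,r]$ into $m$ equal closed intervals. Adjacent intervals share a selected rule, so

$$E(K-1\mid A)\le m(e^{rU/m}-1).$$

Letting $m\to\infty$ gives $E(K-1\mid A)\le rU$. The first claim follows because $\sqrt2(2+\sqrt8)<7$.

For general $p$, use $m^p$ subcubes with $m=\max(1,\lceil rU/p\rceil)$. By (A.3),

$$E(K\mid A)\le e^p(1+rU/p)^p.$$

If $p\le4L$, Minkowski's inequality and Lemma A.1 bound the $L_p$ norm of $U/p$ by $6\sqrt2L/(\pi_0s)\le 9L/(\pi_0s)$, which proves the second claim. If $p>4L$, then $K\le N\le e^p$. ∎

### Proof of Theorem 3.2

Apply Lemma A.1 to a standard normal vector $g$, and use the fixed vectors $2.6\,t\,Ev_z(g)$. Since $E|\langle g,z-y\rangle|\ge0.79\|z-y\|$, they satisfy the hypothesis of Lemma A.3 with $\rho(z,y)=t\|z-y\|$. Their lengths are at most $2.6(2+\sqrt8)t\sqrt L$. Apply that lemma conditionally on $A$, with $W_i=H_i\{R_i+c(X_i)\}$. The first claim follows because $2.6\sqrt2(2+\sqrt8)<18$.

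The second claim uses the argument behind the variational principle of Ekeland (1974). Suppose that some $z\ne\hat z$ satisfies $Q_c(\hat z)-Q_c(z)\le t\|\hat z-z\|$, and choose such a $z$ with $Q_c(z)$ largest. If (3.2) failed for some $y$, then $y\ne\hat z$, $Q_c(y)>Q_c(z)$, and

$$Q_c(\hat z)-Q_c(y)<t\|\hat z-z\|-t\|y-z\|\le t\|\hat z-y\|.$$

This contradicts the choice of $z$. So $z$ satisfies (3.2), as $\hat z$ always does. The probability in question is therefore at most the expected count minus one. ∎

### Proof of Corollary 3.3

For (a), choose $r_n=o(1/L)$ with $P(|\hat c-c|>r_n)\to0$. By Theorem 3.1, the probability that $\hat z$ is not constant on $[c-r_n,c+r_n]$ is at most $14r_nL/(\pi_0s)\to0$.

For (b), let $\delta_i=\hat c(X_i)-c(X_i)$. Fix a fold $T$ and condition on the other folds. By Hoeffding's inequality and a union bound, with probability at least $1-2N^{2-2x^2}$,

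$$\Big|\sum_{i\in T}H_i\delta_i(z_i-y_i)\Big|\le x\sqrt L\,\|z-y\|\max_{i\in T}|\delta_i|\quad\text{for all }z,y.$$

Sum over the folds. Replacing $c$ by $\hat c$ changes the ratios $\{Q_c(z)-Q_c(y)\}/\|z-y\|$ by $O_p(\sqrt L)\max_i|\delta_i|=o_p(1/L)$, uniformly over $z\ne y$. Theorem 3.2 completes the proof. ∎

### Proof of Theorem 3.4

Put $\kappa=10^{-3}$, $t=\kappa/L$ and $\eta=t/64$. We show that $K=K([1,1+\eta])$ satisfies $EK=O(L)$. By rescaling the outcomes, the same bound holds for every interval $[c',c'(1+\eta)]$. Since $\lceil1/\eta\rceil$ such intervals cover $[c,2c]$, the first claim will follow.

Let $B_z$ be the set of assignments for which $z$ is selected somewhere in $[1,1+\eta]$. Say that $A_i$ *favors* $z$ if $A_i=2z_i-1$. The *lead* of $z$ over $y$ is

$$2Q_c(z)-2Q_c(y)=\sum_{i\in\Delta(z,y)}(2z_i-1)A_i\{R_i(A_i)+c\}.$$

Reversing an assignment that favors $z$ lowers this lead by $R_i(1)+R_i(-1)+2c\ge2$ if $i\in\Delta(z,y)$. Otherwise it leaves the lead unchanged.

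*Step 1: random reversals.* Let $T$ be a uniformly random subset of the patients, independent of $A$. Let $\tilde A$ equal $A$ on $T$ and consist of fresh fair signs off $T$. Then $\tilde A/2$ is regular. Given $\tilde A$, the $A_i$ are independent and equal $\tilde A_i$ with probability $3/4$.

Take $v_z=v_z(\tilde A/2)$ and $V$ from Lemma A.1, and set

$$\omega_{z,i}=t|v_{z,i}|\,I(V\le6\sqrt L)\le1/2.$$

Form $A^z$ by independently reversing each $A_i$ that favors $z$ with probability $\omega_{z,i}$. Reversals cannot raise any lead of $z$, so $A^z\in B_z$ implies $A\in B_z$. Let

$$K^\dagger=|\{z:A\in B_z,\ A^z\notin B_z\}|.$$

Then $\sum_zP(A^z\in B_z)=EK-EK^\dagger$.

*Step 2: an upper bound for $EK^\dagger$.* Given $\tilde A$, both $A$ and $A^z$ have independent coordinates. The probability that coordinate $i$ favors $z$ is some $f\in\{1/4,3/4\}$ for $A$, and is $f(1-\omega_{z,i})$ for $A^z$. The log likelihood ratio for this coordinate is thus at most $3\omega_{z,i}$ in absolute value.

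By (F2), Lemma A.2 applies conditionally with $\gamma=\frac92t^2\cdot36L$, for which $2\sqrt{\gamma L}\le26\kappa<1/32$. Taking expectations gives $EK\le e^{1/32}(1+EK-EK^\dagger)$. Hence

$$EK^\dagger\le1+EK/32.\tag{A.4}$$

*Step 3: a lower bound for $EK^\dagger$.* Let $\Omega$ be the event that $V\le6\sqrt L$ and that, for all ordered pairs $(z,y)$,

$$\sum_{i\in\Delta(z,y)}|v_{z,i}|\,I(A_i\text{ favors }z)\ge\frac14\sum_{i\in\Delta(z,y)}|v_{z,i}|-9L.\tag{A.5}$$

Given $\tilde A$ with $V\le6\sqrt L$, Hoeffding's inequality bounds the failure probability for one pair by $e^{-4.5L}$. Thus $P(\Omega^c)\le2N^{-2}$.

Now fix $A$. If $z\ne y$ are both selected, the lead of $z$ over $y$ is affine in $c$, has slope $\langle A,z-y\rangle$, and vanishes somewhere in $[1,1+\eta]$. The slope is nonzero, since otherwise the two rules would always tie and only one could be selected. So the $K$ selected rules have distinct integer values of $\langle A,z\rangle$.

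Order the selected rules by these values, put $k=\lfloor K/2\rfloor$, and pair the $j$th with the $(j+k)$th for $j\le k$. This gives $k$ disjoint pairs $(z,y)$, each with

$$b:=\langle A,z-y\rangle\ge k.$$

Neither member of a pair leads the other by more than $\eta b$ anywhere in the interval.

Suppose that $k\ge C_1L$, where $C_1=512/\kappa$, and consider one pair. Given $A$, the event $\langle\tilde A,z-y\rangle\ge b/2$ has probability at least $1/4$. Indeed, $\sum_{i\in T}A_i(z_i-y_i)\ge b/2$ with probability at least $1/2$, because $T$ and its complement have the same law. Given $T$, the contribution of the fresh signs is symmetric about zero.

On this event, (A.1) gives

$$\sum_{i\in\Delta(z,y)}(|v_{z,i}|+|v_{y,i}|)\ge b/4.$$

One member of the pair, say $z$, contributes at least $b/8$; the other case is identical. If $\Omega$ also holds, the left side of (A.5) is at least $b/32-9L\ge b/64$.

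Given $(A,\tilde A)$, the number of reversals that $A^z$ makes in $\Delta(z,y)$ then has mean $\mu\ge tb/64\ge8$ and variance at most $\mu$. By Chebyshev's inequality, it exceeds $\mu/2$ with probability at least $1/2$. In that case the lead of $z$ over $y$ falls by more than $\mu\ge\eta b$. It becomes negative throughout the interval, so $A^z\notin B_z$.

Summing over the pairs and using $k\le N$, we obtain

$$EK^\dagger\ge\frac18E\{kI(k\ge C_1L)\}-NP(\Omega^c)\ge\frac{EK-1}{16}-\frac{C_1L}8-1.$$

Together with (A.4), this gives $EK\le4C_1L+66$, as required.

For the second claim, a crossing point of two nonparallel lines is a ratio of integers whose absolute values are at most $nB$ and $n$. Every positive crossing point thus lies in $[1/n,nB]$, so $K([0,\infty))\le3+K([1/n,nB])$. The last interval is covered by $O(\log(2nB))$ intervals of the form $[c,2c]$. ∎

### Proof of Corollary 3.5

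Realize the subspace as the span of independent standard normal vectors $g_1,\dots,g_k$. The projection is almost surely injective on $\mathcal F$. Each vertex is then the image of the unique maximizer of $\langle\sum_l\beta_lg_l,z\rangle$ for some $\beta$ on the boundary of $[-1,1]^k$.

Fix one of the $2k$ facets, say $\beta_j=\pm1$, and condition on the $g_l$ with $l\ne j$. Repeat the proof of Theorem 3.1 with these $g_l$ as the regular vectors, and with $W=\sum_l\beta_lg_l$ evaluated at the center of a subcube. Conditionally, $W$ is normal with identity covariance, so $s'=1$. Taking $p=k-1$ and $r=2$, and summing over the facets, gives the bound. ∎

### Proof of Proposition 4.1

The optimization separates over strata. In one stratum, it selects the highest of the lines

$$T_j(c)=\sum_{l\le j}A_l(R_l+c),\qquad j=0,\dots,m.$$

Given $A$, the $A_lR_l$ are independent standard normal variables. Almost surely, therefore, no two lines coincide, no three are concurrent, different strata have different crossing points, and no crossing falls at an endpoint of $\mathcal I$. Hence $K(\mathcal I)-1$ is the total number of kinks of the $\nu$ envelopes in $\mathcal I$.

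Fix $i<j$ and put $k=j-i$. When $\sum_{i<l\le j}A_l\ne0$, the lines $T_i$ and $T_j$ cross at

$$c_{ij}=-\sum_{i<l\le j}A_lR_l\Big/\sum_{i<l\le j}A_l.$$

The probability that this point exists and lies in $\mathcal I$ is $P_k=P(S_k\ne0,\ \sqrt kG/S_k\in\mathcal I)$. It is a kink exactly when $T_l(c_{ij})<T_i(c_{ij})$ for all $l\ne i,j$.

Cyclic rotation of the $k$ observations in $(i,j]$ preserves both their joint law and $c_{ij}$. Their increments at $c_{ij}$ sum to zero. Exactly one rotation, the one starting just after the maximum partial sum, makes all proper partial sums negative. The conditions for $i<l<j$ thus contribute a factor $1/k$.

Given these $k$ observations, the conditions for $l<i$ and for $l>j$ require two independent symmetric continuous random walks to stay negative. By Sparre Andersen's theorem (Feller 1971, Chapter XII), such a walk stays negative for $l$ steps with probability $\alpha_l=4^{-l}\binom{2l}{l}$. The probability of a kink in $\mathcal I$ at $c_{ij}$ is therefore $\alpha_i\alpha_{m-j}P_k/k$. Since $\sum_l\alpha_lx^l=(1-x)^{-1/2}$, we have $\sum_{i=0}^{m-k}\alpha_i\alpha_{m-k-i}=1$, and the formula follows.

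Finally, let $\varphi$ be the standard normal density. For $\mathcal I\subset[-1,1]$,

$$P_k\ge|\mathcal I|\,E\big\{k^{-1/2}|S_k|\,\varphi(k^{-1/2}S_k)\big\}.$$

The expectation is positive for each $k$ and has a positive limit by the central limit theorem. The lower bound follows from $\sum_{k\le m}1/k\ge\log(m+1)$. ∎

### Proof of Proposition 4.2

Let $m$ be large, and define $\zeta$ by $P(G>\zeta)=2^{-m}$. Then $J=\lfloor\zeta^2/24\rfloor$ is of order $m$. For $j=1,\dots,J$, let $c_j=1+(j-1)/J$, and choose points

$$c_j+\frac1{3J}\le\xi_{j,1}<\dots<\xi_{j,m+1}\le c_j+\frac2{3J}.$$

Let $n_0=0$. Choose increasing integers $n_j$ with $\sqrt{n_j}\,\zeta/(3J)>2n_{j-1}+8m$, all large enough for the normal approximations below.

The trial consists of the following disjoint groups of patients.

1. For each $j\le J$, there are $2^m$ large blocks of size $n_j$, with all outcomes zero.
2. For each $k\le m$, there are $2^m$ small blocks of size $k$, with all outcomes zero.
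3. For each $(j,k)$, there is one patient with $R(-1)=0$ and $R(1)=\Psi-c_j\zeta\sqrt{n_j}-\sum_{l\le k}\xi_{j,l}$. The constant $\Psi$ is chosen to make all these outcomes nonnegative.

A rule of type $(j,k)$ treats one large block of size $n_j$, one small block of size $k$, and patient $(j,k)$. The class contains all such rules, so $N=Jm4^m$ and $L=O(m)$.

Let $\sqrt{n_j}Z_j$ be the largest sum of the $A_i$ over a large block of size $n_j$. Let $Y_k\le k$ be the largest such sum over a small block of size $k$. Among rules of type $(j,k)$, the maximum of $2Q_c$ is at most

$$(\Psi+c)+\sqrt{n_j}(cZ_j-c_j\zeta)+\Big(cY_k-\sum_{l\le k}\xi_{j,l}\Big),\tag{A.6}$$

with equality if patient $(j,k)$ receives treatment 1.

Fix $(j,k)$, and consider four independent events:

- patient $(j,k)$ receives treatment 1;
- $Y_k=k$;
- $Z_j>\zeta$;
- $Z_{j+r}\le\zeta\{1+r/(12J)\}$ for all $1\le r\le J-j$.

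The first has probability $1/2$, and the second has probability at least $1-1/e$. As the block sizes grow, each $Z_j$ converges in law to the maximum of $2^m$ independent standard normal variables. In this limit, the third event has probability at least $1-1/e$. Since $P(G>\zeta+u)\le e^{-\zeta u}2^{-m}$ for $u\ge0$, the fourth fails with limiting probability at most $\sum_{r\ge1}e^{-2r}<0.16$. For large enough blocks, all four therefore hold with probability at least $1/16$.

Suppose that they hold, and take $c\in(\xi_{j,k},\xi_{j,k+1})$. The middle term of (A.6) is at least $\sqrt{n_j}\zeta/(3J)$ at level $j$. It is at most $2n_{j-1}$ at lower levels. It is negative at each level $j+r$, because

$$cZ_{j+r}\le c\zeta+\frac{r\zeta}{6J}\qquad\text{and}\qquad c_{j+r}-c\ge\frac r{3J}.$$

The last term of (A.6) is always at most $4m$ in absolute value. By the choice of $n_j$, type $(j,k)$ thus beats every type at another level.

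Within level $j$, the quantity $ck'-\sum_{l\le k'}\xi_{j,l}$ is uniquely maximized at $k'=k$. Since $Y_{k'}\le k'$ and $Y_k=k$, the rule selected at $c$ has type $(j,k)$. Summing over types gives $EK([1,2])\ge Jm/16\ge L^2/C$. ∎
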